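\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Max}{\textsc{Max}}
\newcommand{\Min}{\textsc{Min}}
\newcommand{\Com}{\textsc{Com}}
\newcommand{\Probe}{\textsc{Probe}}

\begin{document}

\title{SA-Share: Socially Optimal Learning Equilibrium with Side Payments at the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents built by different parties will keep to a cooperative learning algorithm only if none of them can profit by replacing it. We study this requirement in unknown repeated games where actions are hidden and each agent observes its own reward and a public unbiased signal of the average reward. The agents are risk neutral. They have public randomness, public and private messages, and voluntary side payments, but no mediator, subsidy or contract. We propose an algorithm, SA-Share, for all $N$-player games with $K$ joint actions and rewards in $[0,1]$. Its expected welfare regret in $T$ rounds of self-play is $\tilde O(N^2\sqrt{KT})$. No single agent, even one that knows the game, can gain more than $\tilde O(N^2\sqrt{KT})$ in expectation by deviating. When every agent has at least two actions, the regret matches, up to logarithmic factors, the lower bound for a central planner with obedient agents. Without the payments, or without the signal, either the regret or the gain must be linear in $T$ in some game. For episodic Markov games with public states, the same construction gives bounds of order $T^{2/3}$, up to logarithms, with polynomial dependence on the size of the game.

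\medskip
\noindent\textbf{Keywords:} Multiagent Reinforcement Learning $\cdot$ Social Welfare $\cdot$ Learning Equilibrium $\cdot$ Side Payments
\end{abstract}

\section{Introduction}

A learning agent in a multiagent system faces an unknown environment and other agents whose goals differ from its own. Much of the literature asks such agents to converge to a Nash equilibrium of the stage game \cite{singh,wolf}, although that equilibrium may leave all of them badly off.

Zhang, Li, Hao, Chen, Tuyls and Xue \cite{saiga} set a more demanding goal: a learner should reach the social optimum in self-play, and a selfish agent should be unable to exploit it. Their algorithms, SA-IGA and SA-PGA, adjust a social attitude by comparing individual and average payoffs. SA-PGA needs only two numbers per round, the agent's own reward and the average reward of the group. Their analysis concerns the stability of rest points in two-player, two-action games, and resistance to exploitation is tested by simulation. This leaves open whether the two numbers suffice to reach the goal in all games, and at what cost.

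We formalize resistance to exploitation as \emph{learning equilibrium} \cite{ele}: whatever the game is, no agent should gain by switching to any other strategy. A socially optimal learning equilibrium is known to exist, with side payments, when all actions and rewards are public \cite{ele}. No such algorithm exists when agents see only their own actions and rewards and cannot communicate or pay \cite{shah}.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\hline
Agent 1's action & Agent 1's reward & Agent 2's reward\\
\hline
keep & $s$ & $0$\\
give & $0$ & $b$\\
\hline
\end{tabular}
\caption{The gift game $\Gamma(s,b)$. Agent 2 has a single action.}\label{tab:gift}
\end{table}

Table~\ref{tab:gift} shows why general games are difficult. If $0<s<b$, it is optimal to give, but agent 1 will do so only if it is paid. The agents must therefore learn how to \emph{divide} the gains from cooperation, and each has reasons to distort this process. An agent can misreport its rewards, secretly avoid some actions, or stop paying once the division looks unfavorable. With three or more agents, the average reward may reveal that someone lied without revealing who. Moreover, bargaining positions are measured by carrying out threats, which wastes welfare. Spending $n$ rounds on threats leaves an error of about $T/\sqrt n$ in the total payments, which suggests a rate of $T^{2/3}$. Lower bounds of this order hold in neighboring problems \cite{tossou,vcg}.

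In this paper we show that, with messages and voluntary payments, the two numbers suffice in every finite game, even if the average is observed with noise. Our algorithm, Socially-Aware Sharing (SA-Share), keeps both the expected welfare regret and the expected gain from a unilateral deviation at $\tilde O(N^2\sqrt{KT})$ (Theorem~\ref{thm:main}). If every agent has at least two actions, then $N\le\log_2K$, and the regret is within logarithmic factors of what a central planner could achieve. In the worst case, incentives and private information thus cost only logarithmic factors.

The construction has three parts. The first is a budget-balanced payment rule that deters every possible liar at once. The second is a division of the surplus that averages threat values over a range of social attitudes. Averaging ensures that threats are expensive only when there is a correspondingly large surplus. The third uses that surplus as collateral for rare, heavily weighted audits, which replace most of the costly measurement.

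Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} gives the model and the learners we build on. Section~\ref{sec:main} presents and analyzes SA-Share. Section~\ref{sec:markov} extends it to Markov games. Section~\ref{sec:limits} evaluates the rate and the assumptions through lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

The closest work is that of Brafman and Tennenholtz \cite{ele}. They introduced efficient learning equilibrium and obtained a surplus-maximizing version with side payments and polynomial convergence time under perfect monitoring. Under imperfect monitoring they showed non-existence in general, and existence for common-interest games \cite{ele} and symmetric games \cite{ele2}. Marden, Young and Pao \cite{myp} maximize welfare from own payoffs alone, assuming that everyone complies. Shah and Marden \cite{shah} prove that no rule of this kind can be incentive compatible, and suggest that communication may be required.

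Another direction studies payments. They can support cooperation in known games, through commitments \cite{jw} or through repetition \cite{gk}. Liu, Farina and Ozdaglar \cite{sete} give a learning dynamic for committed transfers in polymatrix games. Scheid et al.\ \cite{coase} obtain sublinear welfare regret for two bandit players when one is assumed to be a no-regret learner. Regret of order $T^{2/3}$ is unavoidable for tracking the egalitarian solution without transfers \cite{tossou} and for tracking the VCG outcome \cite{vcg}. These bounds concern a prescribed division, whereas we choose the division so that it is cheap to learn.

Several of our tools have precedents. Division by zero-sum threat games goes back to Nash \cite{nash} and underlies the values studied in \cite{coco,kn}. Payments that do not depend on the recipient's own report appear in \cite{km}, and punishing all suspects together is the joint rationality condition of \cite{hlt}. Our audits adapt the randomized multilevel estimator of Rhee and Glynn \cite{rg} to data produced by a strategic agent that may quit. Randomization was also used to avoid a $T^{2/3}$ barrier in truthful bandit auctions \cite{bks}.

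To our knowledge, no earlier algorithm is a socially optimal learning equilibrium for all finite games with hidden actions and private rewards, at any rate.

\section{Background}\label{sec:background}

\subsection{Game theory}

There are $N\ge2$ agents with finite action sets $A_i$. Let $A=\prod_iA_i$ and $K=|A|$. A \emph{game} assigns to each $a\in A$ a distribution of rewards $(r_1,\dots,r_N)\in[0,1]^N$ and a signal $y\in[0,1]$. We write $u_i(a)$ for the mean of $r_i$, and put $\bar u=\frac1N\sum_iu_i$ and $v^*=\max_a\bar u(a)$. The only assumption is that $y$ has mean $\bar u(a)$. The setting of SA-PGA is $y=\frac1N\sum_ir_i$.

Each of $T\ge2$ rounds proceeds as follows.
\begin{enumerate}
\item Public random numbers may be drawn and private messages may be sent.
\item The agents choose actions simultaneously. The actions are not revealed.
\item A fresh outcome is drawn. Agent $i$ observes $r_i$ and $y$.
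\item Each agent publicly reports a number $\hat r_i\in[0,1]$.
\item Each agent publicly makes any nonnegative payments it wishes to the others.
\end{enumerate}
Agent $i$ maximizes $U_i$, the expected total of its rewards and receipts minus its payments.

A \emph{protocol} prescribes a strategy with integrable payments for each agent. It may depend on the action sets and on $T$, but not on the game. An agent that follows it \emph{complies}, and \emph{self-play} means that all comply. The \emph{regret} of a protocol is $Tv^*-\frac1N\sum_iU_i$ under self-play. Its \emph{gain} is the supremum of the increase in $U_i$ that a single agent $i$ can obtain by deviating. In our upper bounds the deviator may know the game and everything that happened in earlier rounds.

For $w\in\mathbb R$, the \emph{threat game} of agent $k$ is the zero-sum game with payoff $u_k-w\bar u$, played by $k$ against the team of all the others. Its value is
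\[
q_k(w)=\max_{x\in\Delta(A_k)}\ \min_{x'\in\Delta(A_{-k})}\ (u_k-w\bar u)(x,x').
\]
The parameter $w$ is a social attitude, with larger values being more competitive. At $w=0$ the value is $k$'s security level. At $w=1$ the payoff is the difference between individual and average payoff that drives SA-IGA.

\subsection{Bandit learners}

Define the \emph{discrepancy} and the \emph{inferred reward} of agent $k$ by
\[
D=Ny-\sum_j\hat r_j,\qquad \tilde r_k=Ny-\sum_{j\ne k}\hat r_j=\hat r_k+D .
\]
If the others report truthfully, $\tilde r_k$ has the same mean as $r_k$, whatever $k$ reports.

We use the algorithm Exp3.P \cite{auer} with the following guarantee \cite[Theorem 3.2]{bcb}. Suppose there are at most $K$ arms, an adaptive adversary chooses gains in $[0,1]$, and the parameters are tuned to $n$ and $\delta$. Then, with probability at least $1-\delta$, the total gain in $n$ rounds is at least that of the best arm minus $5.15\sqrt{nK\ln(K/\delta)}$. We run it, after rescaling the gains, in three ways.
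\begin{itemize}
\item $\Max(k,w)$: agent $k$ runs it on $A_k$ with gains $r_k-wy$.
\item $\Min(k,w)$: agent $k+1$ (modulo $N$) runs it on $A_{-k}$ with gains $-(\tilde r_k-wy)$, and privately tells each team member what to play.
\item $\Com$: all agents run one common copy on $A$ with gains $y$, using public random numbers.
\end{itemize}
Compliant agents always report truthfully. Malformed messages are replaced by fixed defaults.

Let $\F_t$ be the full history before the learners make their draws for round $t$. Put
\[
u_k^t=\E[r_k^t\mid\F_t],\qquad \bar u^t=\E[y^t\mid\F_t]=\tfrac1N\textstyle\sum_ku_k^t,\qquad c^t=v^*-\bar u^t\ge0 .
\]
The regret equals $\E\sum_tc^t$ under self-play, and we call $c^t$ the \emph{cost} of round $t$. A \emph{block} of nominal length $n\le T$ is a set of $\tau\le n$ rounds, played with fresh learners, such that $\F_t$ determines whether round $t$ belongs to it. Set
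\[
\delta=T^{-3},\qquad \kappa=\big\lceil14N\sqrt{K\ln(K/\delta)}\,\big\rceil,\qquad R(n)=\kappa\sqrt n .
\]

\begin{lemma}\label{lem:learn}
Let $w\in[-\frac12,\frac32]$, and let sums range over a block of nominal length $n$. Each of the following fails with probability at most $3\delta$.
\begin{enumerate}
\item[(a)] If $k$ complies and runs $\Max(k,w)$, then $\sum(u_k^t-w\bar u^t)\ge\tau q_k(w)-R(n)$.
\item[(b)] If all agents other than $k$ comply and run $\Min(k,w)$, then $\sum(u_k^t-w\bar u^t)\le\tau q_k(w)+R(n)$.
\item[(c)] If all agents comply and run $\Com$, then $\sum c^t\le R(n)$.
\item[(d)] A given sequence of observations, lying in a fixed interval of length $2N$, has a sum within $R(n)$ of the sum of its conditional means.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (d) is the Azuma--Hoeffding inequality. In (a)--(c) the gains lie in a known interval of length $2N$. Imagine that each round draws an outcome for every joint action. The opposing side does not see the learner's current draw, so this defines the gain vectors of an adaptive adversary. If the block ends early, pad it with constant gains.

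Compare the learner with an optimal mixed action of its side. In every round this action has conditional mean gain at least $q_k(w)$, $-q_k(w)$ or $v^*$, respectively. Apply the Exp3.P bound, and apply Azuma--Hoeffding once to the comparator and once to the learner. The total error is at most $2N(5.15+\sqrt2)\sqrt{nK\ln(K/\delta)}\le R(n)$.
\end{proof}

\section{Socially-Aware Sharing (SA-Share)}\label{sec:main}

We first specify the division that the agents will learn. Let $g_k(w)=q_k(w)+wv^*$, which is the value of the zero-sum game with payoff $u_k+w(v^*-\bar u)$. Define the \emph{share} $f_i$ and the \emph{fallback level} $d_i$ of agent $i$ by
\begin{equation}\label{eq:share}
f_i=v^*+\int_0^1\Big(g_i(w)-\frac1N\sum_kg_k(w)\Big)dw,\qquad
d_i=v^*+\frac{N-1}Ng_i(0)-\frac1N\sum_{k\ne i}g_k(1).
\end{equation}
Evaluating the integrand only at $w=0$ would split the surplus above the security levels equally. For two agents, evaluating it only at $w=1$ would give the coco value \cite{coco}. In the game $\Gamma(\frac14,1)$ the shares are $\frac58$ and $\frac38$.

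\begin{lemma}\label{lem:share}
Each $g_k$ is nondecreasing and $1$-Lipschitz. Moreover, $\sum_if_i=Nv^*$ and $f_i\ge d_i\ge g_i(0)$.
\end{lemma}
\begin{proof}
The first claim follows from $0\le v^*-\bar u\le1$, and it implies $f_i\ge d_i$. The sum of the shares is immediate from \eqref{eq:share}. If every agent $k$ plays its maximin strategy for $u_k-\bar u$, it obtains at least $q_k(1)$ in that game, and these payoffs sum to zero. Hence $\sum_kg_k(1)\le Nv^*$, and so $d_i-g_i(0)\ge v^*-\frac1N\sum_kg_k(1)\ge0$.
\end{proof}

SA-Share has a normal mode and two deterrent modes. In every round it prescribes net receipts $p_1,\dots,p_N$ that sum to zero. They are settled by a fixed rule in which agents with $p_j<0$ pay agents with $p_j>0$.

\paragraph{Normal mode.} Time is divided into epochs $l=1,2,\dots$ of $T_l$ rounds, where
\[
L=\lceil\log_2T\rceil,\qquad \sigma_l=2^{-l},\qquad n_l=(\kappa2^l)^2,\qquad T_l=5NLn_l .
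\]
If $T\le T_1$, the agents simply play fixed actions and pay nothing. Otherwise $R(T)\ge N$, and the epochs that start satisfy
\begin{equation}\label{eq:sizes}
R(n_l)=n_l\sigma_l\ge1,\qquad 2^l\le n_l\le T,\qquad \sum_lR(n_l)\le2R(T).
\end{equation}
The last two claims hold because $n_{l+1}\le T_l$ and $R(n_{l+1})\ge2R(n_l)$.

The agents follow Algorithm~\ref{alg:normal}, which maintains a public score $Z_k$ for each agent. Its probes, defined in Algorithm~\ref{alg:probe}, take at most $4Nln_l$ rounds in epoch $l$, so they fit in the epoch. In every round of an epoch, including the probes, the net receipts are
\begin{equation}\label{eq:pay1}
p_j=\frac1N\sum_k\hat r_k-\hat r_j+Z_j-\frac1N\sum_kZ_k ,
\end{equation}
where the scores are those in force at the start of the epoch. An \emph{alarm} is raised when one of the algorithms says so, or when the cumulative discrepancy $\sum_tD^t$ exceeds $R(T)$.

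\begin{algorithm}[t]
\caption{Normal mode of SA-Share}\label{alg:normal}
\begin{algorithmic}[1]
\STATE Publicly draw two independent uniform numbers in $[0,1]$. Call them $\alpha\le\beta$.
\STATE For each $k$, set $Z_k\leftarrow0$, $P_k\leftarrow0$ and $\lambda_k\leftarrow1$. The flag of $k$ is down.
\FOR{$l=1,2,\dots$}
\STATE Play a block of $n_l$ rounds with $\Com$. Set $\hat v\leftarrow(\text{mean of }y\text{ in the block})-\sigma_l$.
\FOR{each $k$ with $\lambda_k>0$}
\STATE $X\leftarrow\Probe(k,\alpha)$, \ $X'\leftarrow\Probe(k,\beta)$, \ $P'\leftarrow(X+X')/2$.
\STATE If $|P'-P_k|>15\sigma_l$, raise an alarm.\label{line:test}
\STATE $Z_k\leftarrow Z_k+\lambda_k(P'-P_k)$, \ $P_k\leftarrow P'$.
\STATE If $X'-X+(\beta-\alpha)\hat v\ge100L\sigma_l$, raise the flag of $k$ permanently.\label{line:flag}
\STATE If the flag is up, toss a public fair coin. Double $\lambda_k$ on heads, and set $\lambda_k\leftarrow0$ on tails.
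\ENDFOR
\STATE Fill the rest of the epoch with $\Com$ blocks of nominal length $n_l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Probe(k,w)$ in epoch $l$, with $n=n_l$ and $\sigma=\sigma_l$}\label{alg:probe}
\begin{algorithmic}[1]
\FOR{$h=\frac12,\frac14,\dots,\sigma$}
\STATE Play the following two blocks of nominal length $n$. Abort a block as soon as its running sum of $\hat v-y$ exceeds $5n\sigma/h$.
\STATE Block A: $\Max(k,w)$ against $\Min(k,w+h)$. Let $z_A$ be the mean of $\hat r_k-wy$.
\STATE Block B: $\Max(k,w-h)$ against $\Min(k,w)$. Let $z_B$ be the mean of $\tilde r_k-wy$.
\STATE If neither was aborted and $z_A-z_B\le6\sigma$, return $(z_A+z_B)/2$ projected onto $[-1,1]$.
\ENDFOR
\STATE Raise an alarm.
\end{algorithmic}
\end{algorithm}

\paragraph{Alarm mode.} An alarm ends the normal mode at once and for good. The agents then take turns as the \emph{target}, one round each in cyclic order. The rounds with target $k$ form one block of nominal length $T$, in which $\Max(k,1)$ plays against $\Min(k,0)$. The net receipts are
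\begin{equation}\label{eq:pay2}
p_k=y+(N-2)\tilde r_k,\qquad p_j=y-\hat r_k-\tilde r_j\quad(j\ne k).
\end{equation}
Substituting $\tilde r_j=\hat r_j+D$ gives $\sum_jp_j=Ny-\sum_j\hat r_j-D=0$, whatever the reports are.

\paragraph{Sanction mode.} Suppose that in either of the previous modes an agent $i$ makes payments other than those prescribed. If several do, take the one with the least index. From the next round on, the others run $\Min(i,0)$ in one block of nominal length $T$, agent $i$ plays a fixed action, and nobody pays. This mode is never left.

\subsection{Theoretical Analysis of the Scores}

Assume that $T>T_1$ and that at most one agent deviates. Let $\G$ be the event on which the following hold.
\begin{itemize}
\item In every block, the applicable parts (a)--(c) of Lemma~\ref{lem:learn} hold.
\item In every block, part (d) holds for $y$. In the blocks of $\Probe(k,w)$ it also holds for the sequence averaged in $z_A$ or $z_B$.
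\item Under self-play, the cumulative discrepancy never exceeds $R(T)$.
\end{itemize}
There are at most $T$ nonempty blocks, and each involves at most four statements. The last item fails with probability at most $\delta$, by the maximal Azuma--Hoeffding inequality. Therefore $\Pr(\G^c)\le13/T^2$. On $\G$, in epoch $l$,
\begin{equation}\label{eq:vhat}
\hat v\le v^*\quad\text{always},\qquad\qquad \hat v\ge v^*-3\sigma_l\quad\text{under self-play}.
\end{equation}

\begin{lemma}\label{lem:probe}
On $\G$, a call of $\Probe(k,w)$ in epoch $l$ has the following properties, where $n=n_l$ and $\sigma=\sigma_l$.
\begin{enumerate}
\item If $k$ complies, a returned value is at least $q_k(w)-5\sigma$. If all the others comply, it is at most $q_k(w)+5\sigma$.
\item Under self-play the probe raises no alarm, and its cost is at most $32R(n)\Phi(w)$, where
\[
\Phi(w)=1+\sum_{j=1}^{l-1}2^j\,\mathbf 1\{g_k(w+2^{-j})-g_k(w-2^{-j})>2\sigma\}.
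\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $k$ complies, Lemma~\ref{lem:learn}(a,d) gives $z_A\ge q_k(w)-2\sigma$, and an accepted midpoint is at least $z_A-3\sigma$. If the others comply, then $z_B\le q_k(w)+2\sigma$, and the midpoint is at most $z_B+3\sigma$. Projection preserves both bounds, since $q_k(w)\in[-1,1]$ for $w\in[0,1]$.

Now consider self-play, and write $g=g_k$. We claim that a value $h$ is accepted whenever $g(w+h)-g(w-h)\le2\sigma$. In block A, Lemma~\ref{lem:learn}(a,b) reads
\[
\sum(u_k^t+wc^t)\ge\tau g(w)-n\sigma,\qquad \sum\big(u_k^t+(w+h)c^t\big)\le\tau g(w+h)+n\sigma .
\]
Subtracting gives $h\sum c^t\le4n\sigma$. By \eqref{eq:vhat}, $\sum(\hat v-y^t)\le\sum c^t+n\sigma\le5n\sigma/h$, so the block is not aborted. Since $c^t\ge0$, the second inequality also gives $z_A+wv^*\le g(w+h)+2\sigma$. The same argument shows that block B is not aborted and that $z_B+wv^*\ge g(w-h)-2\sigma$. Thus $z_A-z_B\le6\sigma$, as claimed. As $g$ is $1$-Lipschitz, the probe returns at $h=\sigma$ at the latest.

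By the abort rule and \eqref{eq:vhat}, any block played with parameter $h$ has cost
\[
\sum c^t\le\sum(\hat v-y^t)+\tau(v^*-\hat v)+n\sigma\le(5n\sigma/h+1)+4n\sigma\le8n\sigma/h .
\]
The value $h=2^{-j-1}$ is tried only if $2^{-j}$ was rejected. Summing over the values tried proves the cost bound.
\end{proof}

Intuitively, each side certifies its own bound while playing at the true attitude $w$. Its opponent concedes $h$, and this concession steers the play away from wasteful outcomes.

We now fix $k$ and drop it from the notation. Write $Z_l$ and $P_l$ for the values after the update in epoch $l$, and $\lambda_l$ for the weight used in that epoch. If no coin is tossed in epoch $l$, for whatever reason, put $\lambda_{l+1}=\lambda_l$.

Until the flag is raised, $Z_l=P_l\in[-1,1]$. If it is raised in epoch $l_0$, then $\lambda_m\sigma_m\le\sigma_{l_0}$ for all $m\ge l_0$. The test in line~\ref{line:test} therefore ensures that
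\begin{equation}\label{eq:fluct}
|Z_m-P_{l_0}|\le15(m-l_0)\sigma_{l_0}\le F,\qquad\text{where }F=15L\sigma_{l_0}.
\end{equation}
Line~\ref{line:flag} forces $100L\sigma_{l_0}\le3$, so $|Z_m|\le2$ always. In particular, all prescribed net receipts are at most $2N^2$ in absolute value.

For the rest of the analysis we add $\alpha v^*$ to $X$, add $\beta v^*$ to $X'$, and add $(\alpha+\beta)v^*/2$ to every $P$ and $Z$. The payments \eqref{eq:pay1} are unchanged. Now $X$ and $X'$ estimate $g(\alpha)$ and $g(\beta)$, and $P_l$ estimates
\[
\gamma=\tfrac12\big(g(\alpha)+g(\beta)\big),\qquad\text{which has mean }\ \E\gamma=\int_0^1g .
\]
Let $B_l$ be the event that the protocol is still in normal mode after epoch $l$, with $B_0$ certain. Define
\[
V_l^+=\begin{cases}\max\{Z_l,g(0)\}&\text{on }B_l,\\ g(0)&\text{otherwise},\end{cases}
\qquad
V_l^-=\begin{cases}\min\{Z_l,g(1)\}&\text{on }B_l,\\ g(1)&\text{otherwise}.\end{cases}
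\]
These variables include a deviator's option to abandon the normal mode after seeing a bad score. The next lemma shows that the option is almost worthless.

\begin{lemma}\label{lem:audit}
Let $l=0$, or let epoch $l$ end by round $T$. If all agents other than $k$ comply, then $\E V_l^+\le\int_0^1g+5\sigma_l+O(1/T)$. If $k$ complies, then $\E V_l^-\ge\int_0^1g-5\sigma_l-O(1/T)$.
\end{lemma}
\begin{proof}
For $l=0$ this follows from $|Z_0-\gamma|\le1$ and $g(0)\le\gamma\le g(1)$. Let $l\ge1$, and consider the first claim. Let $\chi=1$ if the flag is raised in some epoch $l_0<l$ with $P_{l_0}>\gamma-F$, and let $\chi=0$ otherwise. Put
\[
M=\gamma+\chi\sum_{m=2}^{l}(\lambda_m-\lambda_{m-1})(\gamma-P_{m-1}),
\]
where a term is zero if no coin is tossed in epoch $m-1$. Both $\chi$ and $\gamma-P_{m-1}$ are determined before that coin is tossed. Hence $\E M=\E\gamma$, and similarly $\E\lambda_l=1$. The variables $M$, $\lambda_l$ and $V_l^+$ are all $O(T)$, and $\Pr(\G^c)=O(T^{-2})$. It therefore suffices to prove that, on $\G$,
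\begin{equation}\label{eq:path}
V_l^+\le M+5\sigma_l\lambda_l .
\end{equation}
Lemma~\ref{lem:probe} gives $P_m\le\gamma+5\sigma_m$ whenever $P_m$ is computed. There are three cases.

\emph{The flag is not raised before epoch $l$.} Then $M=\gamma\ge g(0)$ and $\lambda_l=1$. On $B_l$ we have $Z_l=P_l$, so \eqref{eq:path} holds.

\emph{The flag is raised in epoch $l_0<l$, and $\chi=0$.} Then $M=\gamma\ge g(0)$. On $B_l$, \eqref{eq:fluct} gives $Z_l\le P_{l_0}+F\le\gamma$.

\emph{The flag is raised in epoch $l_0<l$, and $\chi=1$.} Let $X,X'$ be the probes of epoch $l_0$, and put $\sigma=\sigma_{l_0}$. Since $P_{l_0}>\gamma-F$ and $X'\le g(\beta)+5\sigma$, we have $X>g(\alpha)-2F-5\sigma$. Line~\ref{line:flag} and \eqref{eq:vhat} give $X'-X\ge100L\sigma$. Thus
\begin{equation}\label{eq:collateral}
P_{l_0}=X+\tfrac12(X'-X)>g(\alpha)+20L\sigma-5\sigma\ge g(0)+F .
\end{equation}
Let $m\le l$ be the largest index such that a coin was tossed in epoch $m-1$. Summation by parts, starting from $Z_{l_0}=P_{l_0}$ and $\lambda_{l_0}=1$, gives
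\[
M=Z_{m-1}+\lambda_m(\gamma-P_{m-1}).
\]
The last term is at least $-5\lambda_m\sigma_{m-1}\ge-10\sigma$. By \eqref{eq:fluct} and \eqref{eq:collateral},
\[
M\ge P_{l_0}-15(m-1-l_0)\sigma-10\sigma\ge P_{l_0}-F\ge g(0).
\]
On $B_l$ there are two possibilities. Either $\lambda_m=0$, and then $Z_l=Z_{m-1}=M$. Or $\lambda_m>0$, and then $m=l$ and $Z_l=M+\lambda_l(P_l-\gamma)\le M+5\sigma_l\lambda_l$. This proves \eqref{eq:path}.

For the second claim, apply the same argument after replacing
\[
X,\ X',\ g(\alpha),\ g(\beta),\ g(0),\ P,\ Z\qquad\text{by}\qquad -X',\ -X,\ -g(\beta),\ -g(\alpha),\ -g(1),\ -P,\ -Z .
\]
The inequality $X'-X\ge100L\sigma$ is unchanged, and Lemma~\ref{lem:probe} supplies the required one-sided bounds.
\end{proof}

Intuitively, the coins are used only after the gap between the two probes shows that there is enough surplus to absorb their variance. A deviator can fake such a gap only by worsening the score for itself by more than the coins can restore.

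It remains to show that the probes are cheap. Here we use the randomness of $\alpha$ and $\beta$.

\begin{lemma}\label{lem:cost}
Under self-play no alarm occurs on $\G$. The cost of the probes of agent $k$ in epoch $l$, multiplied by $\mathbf 1_\G$, has expectation $O(L^3R(n_l))$.
\end{lemma}
\begin{proof}
On $\G$, Lemma~\ref{lem:probe} gives $|P_m-\gamma|\le5\sigma_m$, and this also holds for $m=0$. So line~\ref{line:test} raises no alarm. Neither do the probes or the discrepancy test.

Put $s=g(\beta)-g(\alpha)\in[0,1]$ and $\sigma=\sigma_l$. On $\G$, the statistic in line~\ref{line:flag} is at least $s-13\sigma_m$ in epoch $m$. If $s>0$, the flag is therefore raised no later than the first $m$ with $113L\sigma_m\le s$. This $m$ satisfies $\sigma_m>s/(226L)$.

Regard the coins of all epochs as tossed in advance and revealed only when used. If $l>m$, then on $\G$ agent $k$ is probed in epoch $l$ only if the coins of epochs $m,\dots,l-1$ all show heads. Given $\alpha$ and $\beta$, this has probability $\sigma/\sigma_m$. In all cases, including $l\le m$ and $s=0$, the probability of being probed on $\G$ is at most
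\[
\min\Big\{1,\frac{226L\sigma}{s}\Big\}\le\frac{227L\sigma}{s+\sigma}.
\]
By Lemma~\ref{lem:probe} and symmetry, it now suffices to show that
\begin{equation}\label{eq:avg}
\E\Big[\frac{\sigma\,\Phi(x)}{|g(x)-g(x')|+\sigma}\Big]\le12l^2
\end{equation}
for independent uniform $x,x'\in[0,1]$.

Fix $x'$ and $h>0$. For each integer $j$ such that $g$ takes the value $g(x')+j\sigma$, choose a point $x_j$ where it does. Suppose that $g(x+h)-g(x-h)>2\sigma$. Then $g(x+h)>g(x)+\sigma$ or $g(x-h)<g(x)-\sigma$. In either case, some level $g(x')+j\sigma$ within $\sigma$ of $g(x)$ lies strictly between $g(x-h)$ and $g(x+h)$. By continuity and monotonicity, $x_j$ exists and $|x-x_j|<h$. Moreover,
\[
\max\{1,|j|\}\,\sigma\le|g(x)-g(x')|+\sigma\le1+\sigma .
\]
Integrating over $x$ gives
\[
\int_0^1\frac{\sigma\,\mathbf 1\{g(x+h)-g(x-h)>2\sigma\}}{h\,(|g(x)-g(x')|+\sigma)}\,dx
\le\sum_{|j|\le2^l+1}\frac{2}{\max\{1,|j|\}}\le12l .
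\]
Apply this to the $l-1$ values of $h$ that occur in $\Phi$. The constant term of $\Phi$ contributes at most $1$, and \eqref{eq:avg} follows.
\end{proof}

Intuitively, a probe at $w$ is expensive where $g$ is steep. But $g$ cannot be steep on much of $[0,1]$ without rising, and a large rise makes the probes rare.

\subsection{Equilibrium Analysis of SA-Share}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $T\ge2$ and every game in the model of Section~\ref{sec:background}, with $\varepsilon=CN^2\sqrt{KT}\ln^4(KT)$.
\begin{enumerate}
\item The regret of SA-Share is at most $\varepsilon$.
\item Under self-play, $U_i\ge Tf_i-\varepsilon$ for every agent $i$.
\item If all agents other than $i$ comply, then $U_i\le Tf_i+\varepsilon$ for every strategy of $i$.
\end{enumerate}
In particular, the gain of SA-Share is at most $2\varepsilon$.
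\end{theorem}
\begin{proof}
We prove each statement with error $O(NL^3R(T))$, which is at most $\varepsilon$ for suitable $C$. If $T\le T_1$, then $T\le\sqrt{T_1T}=O(NLR(T))$. Since $0\le f_i\le3$ and compliant agents pay nothing, the statements are trivial. Assume that $T>T_1$.

\emph{Part 1.} On $\G$ the protocol stays in normal mode. Epoch $l$ contains $O(NL)$ blocks of $\Com$, each of cost at most $R(n_l)$. By Lemma~\ref{lem:cost}, its probes contribute $O(NL^3R(n_l))$. Sum over $l$ using \eqref{eq:sizes}. The event $\G^c$ contributes $O(1/T)$.

\emph{Part 2.} In a normal round of epoch $l$ under self-play, agent $i$ receives the average reward plus $Z_{i,l-1}-\frac1N\sum_kZ_{k,l-1}$. Both claims of Lemma~\ref{lem:audit} apply to every $k$, and $\Pr(B_{l-1}^c)=O(T^{-2})$. Hence
\[
\Big|\E\big[Z_{k,l-1}\mathbf 1_{B_{l-1}}\big]-\int_0^1g_k\Big|\le5\sigma_{l-1}+O(1/T).
\]
By \eqref{eq:sizes},
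\begin{equation}\label{eq:sum}
\sum_lT_l\sigma_{l-1}=10NL\sum_lR(n_l)\le20NLR(T).
\end{equation}
The event $\G^c$ contributes $O(N^2/T)$. Together with Part 1 and \eqref{eq:share}, this proves the claim.

\emph{Part 3.} Only $i$ can withhold a payment. It can do so in at most one round, and it saves at most $2N^2$. We may therefore evaluate every round as if the prescribed payments were made. The mode of round $t$ is determined by $\F_t$, so we may also replace payoffs by their conditional means.

In a normal round, \eqref{eq:pay1} gives $i$ the payoff
\[
\frac1N\sum_kr_k+\frac{N-1}N(r_i-\hat r_i)+Z_i-\frac1N\sum_kZ_k .
\]
The first term has conditional mean at most $v^*$. The difference $r_i-\hat r_i$ has the same conditional mean as $D$. The sum of $D$ over all normal rounds is at most $R(T)+N$, because of the alarm. So, up to a total expected error of $R(T)+N$, each normal round is worth at most $v^*+Z_i-\frac1N\sum_kZ_k$.

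In alarm mode, $\tilde r_i$ has conditional mean $u_i^t$. Suppose that $\tau_k$ rounds have target $k$, and let $\tau=\sum_k\tau_k$. If the target is $k\ne i$, then by \eqref{eq:pay2} the conditional mean payoff of $i$ is $\bar u^t-u_k^t$. Agent $k$ complies and runs $\Max(k,1)$, so on $\G$ these rounds total at most
\[
\tau_k\big(v^*-g_k(1)\big)+R(T).
\]
If the target is $i$, the conditional mean is $\bar u^t+(N-1)u_i^t$. The others run $\Min(i,0)$, so on $\G$ these rounds total at most
\[
\tau_i\big(v^*+(N-1)g_i(0)\big)+(N-1)R(T).
\]
Since $|\tau_k-\tau/N|<1$ for all $k$, the alarm mode yields at most $\tau d_i+O(NR(T))$.

In sanction mode, $\tau'$ rounds yield at most $\tau'g_i(0)+R(T)$ on $\G$. By Lemma~\ref{lem:share}, this is at most $\tau'd_i+R(T)$.

To combine the three modes, define
\[
W_l=v^*+\frac{N-1}NV_{i,l}^+-\frac1N\sum_{k\ne i}V_{k,l}^- .
\]
We always have $W_l\ge d_i$. On $B_l$ we also have $W_l\ge v^*+Z_{i,l}-\frac1N\sum_kZ_{k,l}$. Let $l(t)$ be the epoch to which round $t$ is scheduled to belong. Whatever the mode of round $t$, the amount we have assigned to it is at most $W_{l(t)-1}$. Including the contribution $O(N^2/T)$ of $\G^c$, we obtain
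\[
U_i\le\sum_{t=1}^T\E W_{l(t)-1}+O(NR(T)).
\]
Apply the first claim of Lemma~\ref{lem:audit} to $i$, and the second to each $k\ne i$. This gives $\E W_l\le f_i+10\sigma_l+O(1/T)$, and \eqref{eq:sum} completes the proof.
\end{proof}

\begin{corollary}
Restart SA-Share with horizons $2,4,8,\dots$. Then Theorem~\ref{thm:main} holds for all $T\ge2$ simultaneously, with a larger constant. In every game, this protocol is an exact Nash equilibrium for limiting expected average payoffs. Its payoffs are $f_1,\dots,f_N$, which sum to the maximal social welfare.
\end{corollary}
\begin{proof}
Blocks may be cut short, so the proof of Theorem~\ref{thm:main} applies to the first $t\le T$ rounds, with $tv^*$ and $tf_i$ as benchmarks and the same error. Apply it to each run, conditionally on the earlier runs, and sum the geometrically growing errors. Dividing by $T$, self-play payoffs converge to $f_i$, while a deviator's have limit superior at most $f_i$.
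\end{proof}

\section{An Algorithm for Markov Games}\label{sec:markov}

Consider an episodic Markov game with $S$ states, $H$ steps, $K$ joint actions per step and a fixed initial state. Each step produces rewards in $[0,1/H]^N$, a signal in $[0,1/H]$ with the same mean as the average reward, and a next state. Their law is unknown and depends on the step, the state and the joint action. States and signals are public, while actions and rewards are private.

A round is now an episode. Messages and reports in $[0,1/H]$ are exchanged at every step, and payments are made at the end. The symbols $r_k$, $\hat r_k$ and $y$ denote episode totals. We define $v^*$, $q_k$ and $f_i$ as before, with policies in place of actions.

\begin{theorem}\label{thm:markov}
In this model, SA-Share with the learners described below satisfies all statements of Theorem~\ref{thm:main} over $T\ge2$ episodes, with
\[
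\varepsilon=CN^2H(S+\sqrt K)\,T^{2/3}\ln^4(KHT).
\]
\end{theorem}
\begin{proof}
Take
\[
\kappa=\big\lceil26NH\big(S+\sqrt{K\ln(KHT/\delta)}\big)\big\rceil,\qquad R(n)=\kappa n^{2/3},\qquad n_l=(\kappa2^l)^3 .
\]
Then \eqref{eq:sizes} still holds, and $T\le T_1$ implies $T\le T_1^{1/3}T^{2/3}=O(NLR(T))$. Section~\ref{sec:main} uses the learners only through Lemma~\ref{lem:learn}, and its other arguments apply verbatim to policies. It remains to prove parts (a)--(c) of that lemma with the new $R$. We use a batched form of V-learning \cite{bjy,tian}.

Rescale the learner's step gains $\rho_j$ to $[0,1/H]$, and let $Q_j^*(s)$ be the minimax value from step $j$ and state $s$. For $\Com$ there is no opponent. Put
\[
m=\lceil n^{2/3}\rceil,\qquad \eta=12\sqrt{K\ln(KnH/\delta)/m}.
\]
The learner keeps numbers $Q_j(s)$, initially $1$, with $Q_{H+1}=0$. At each pair $(j,s)$ it runs Exp3.P with confidence parameter $\delta/(nH)$, restarting after every batch of $m$ visits. The gain is $x_j=\rho_j+Q_{j+1}(s_{j+1})\in[0,2]$. When a batch with mean gain $\bar x$ is complete, the learner replaces $Q_j(s)$ by $\min\{Q_j(s),\bar x+\eta\}$ at the end of the episode.

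There are at most $nH$ batches. With probability at least $1-2\delta$, in each completed batch, $\bar x+\eta$ is at least the average conditional mean gain of the learner's minimax mixed action at $(j,s)$. This follows from the Exp3.P bound and Azuma--Hoeffding. While $Q\ge Q^*$, each of these conditional means is at least $Q_j^*(s)$. By induction on the episodes, $Q\ge Q^*$ throughout.

In each episode, therefore,
\[
Q_1^*(s_1)-\sum_j\rho_j\le Q_1(s_1)-\sum_j\rho_j=\sum_j\big(Q_j(s_j)-x_j\big).
\]
Group the terms on the right by batches. A completed batch contributes at most $m\eta$ plus $m$ times the decrease of $Q_j(s)$. These decreases total at most $1$ for each $(j,s)$, and an incomplete batch contributes at most $m$. So the total shortfall over any $\tau\le n$ episodes is at most $2mHS+nH\eta$. Undoing the rescaling multiplies this by $2N$. One more application of Azuma--Hoeffding passes to conditional means, and the resulting error is at most $R(n)$.
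\end{proof}

The exponent $2/3$ comes from this simple learner and is not claimed to be optimal. Any learner that satisfies Lemma~\ref{lem:learn} with $R(n)=\kappa\sqrt n$ would give the square-root rate. Square-root regret against an unobserved opponent was recently obtained in \cite{llrz}, but we have not verified that result in the form required by Lemma~\ref{lem:learn}.

\section{Evaluation of the Rate and the Assumptions}\label{sec:limits}

We first compare Theorem~\ref{thm:main} with what any protocol can achieve.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following properties. If $T\ge K\ge2$, every protocol has regret at least $c\sqrt{KT}$ in some game. If $T\ge|A_1|\ge2$, every protocol has gain at least $c\sqrt{|A_1|T}/N$ in some game.
\end{theorem}
\begin{proof}
For $T\ge m\ge2$, every algorithm has expected regret at least $c\sqrt{mT}$ on some $m$-armed Bernoulli bandit \cite{auer,bcb}. For the first claim, let $r_1=\dots=r_N=y$ be Bernoulli. The agents then jointly form an algorithm for a $K$-armed bandit.

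For the second claim, let $r_1$ be Bernoulli with a mean that depends only on $a_1$. Let the other rewards be zero, and let $y=r_1/N$. By never paying, agent 1 can secure $T\max u_1$ and every other agent can secure $0$. The gains of the $N$ agents therefore sum to at least the bandit regret.
\end{proof}

Next we show that neither the payments nor the signal can be removed. We also show that a small gain cannot be combined with protection against an opponent who is willing to hurt itself. The argument for Part 2 is a finite version of the bilateral trade obstruction of Myerson and Satterthwaite \cite{ms}.

\begin{theorem}\label{thm:needed}
Let $N=2$, and consider a protocol whose gain is at most $\epsilon T$ in every game with given action sets.
\begin{enumerate}
\item Take the action sets of Table~\ref{tab:gift}. If payments are forbidden and the regret is always at most $\epsilon T$, then $\epsilon\ge3/20$.
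\item Take the same action sets. If payments are allowed, $y$ is not observed, and the regret is always at most $\epsilon T$, then $\epsilon\ge1/36$.
\item Give each agent two actions. If each compliant agent $i$ obtains at least $T(q_i(0)-\epsilon)$ in every game against every opponent, then $\epsilon\ge1/12$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a gift game under self-play, let $x$ be the expected fraction of rounds in which agent 1 gives. Let $p$ be the expected net payment per round from agent 2 to agent 1.

\emph{Part 1.} In $\Gamma(\frac14,1)$ the regret is $\frac38(1-x)T$, and always keeping gains $\frac14xT$. One of these is at least $\frac3{20}T$.

\emph{Part 2.} In both $\Gamma(0,\frac13)$ and $\Gamma(\frac23,1)$, the regret bound gives $x\ge1-6\epsilon$. In $\Gamma(0,\frac13)$ agent 2 can secure $0$, so $p\le x/3+\epsilon$. In $\Gamma(0,1)$ it can behave as in $\Gamma(0,\frac13)$ without changing agent 1's observations. This earns $x-p\ge\frac23-5\epsilon$ per round.

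In $\Gamma(\frac23,1)$ agent 1 can secure $\frac23$, so $p\ge\frac23x-\epsilon\ge\frac23-5\epsilon$. It can earn this $p$ in $\Gamma(0,1)$ by the same kind of imitation. Under self-play in $\Gamma(0,1)$, each agent must therefore receive at least $\frac23-6\epsilon$ per round. The total is at most $1$, so $\epsilon\ge1/36$.

\emph{Part 3.} Let each agent either yield or insist. Yielding pays $\frac12$. Insisting pays $1$ if the other yields and $0$ otherwise. Against an opponent that always insists and never pays, a compliant agent must yield in an expected fraction at least $1-2\epsilon$ of the rounds. That opponent then earns at least $1-2\epsilon$ per round. So under self-play each agent must earn at least $1-3\epsilon$. The total is at most $\frac32$, which gives $\epsilon\ge1/12$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that an agent's own reward and a noisy signal of the average reward support a socially optimal learning equilibrium in every finite game, provided that the agents can communicate, share randomness and make voluntary payments. The welfare regret is within a factor of $N^2$ and logarithms of the best possible for a central planner, and the gain from deviating also grows only at the square-root rate. The method extends to episodic Markov games at rate $T^{2/3}$.

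The guarantees hold in expectation and concern one deviator at a time. They bound what a deviator gains rather than what it can make others lose, and Theorem~\ref{thm:needed} shows that both cannot be guaranteed together. We do not claim that the deterrent modes are subgame perfect. Making them so, and identifying the games in which coalitions can also be deterred, are natural next steps.

\end{document}
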